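# The Cost of an Unknown Number of Active Cells in Coarse-to-fine Testing under Within-cell Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coarse-to-fine method of Lahouel, Geman and Younes partitions a family of hypotheses into $N$ cells. It controls the familywise error rate (FWER) using a bound $J$, given or estimated, on the number of active cells. We determine what every procedure must lose in worst-case power when no bound is given, cells are independent and of equal size, and dependence inside active cells is unrestricted. For procedures based on p-values, with cell tests that have a guaranteed concave power curve, $J$ must be replaced by an explicit quantity $H$. One procedure attains the resulting threshold, up to constants, for all $J$. Under the power assumption of the original paper, $H$ is of order $J+\sqrt N$, and we find the exact limit of the optimal power when $J\to\infty$ and $J=O(\sqrt N)$. We also find the sharp discovery boundary for normal scores with a known minimal effect and a fixed cell size. In that model, with $J=N^a$ and $0<a<1$, ignorance of $J$ has a first-order cost exactly when $a<1/3$ and the clusters sought have at least four members.

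## 1. Introduction

Suppose that a large family of null hypotheses is indexed by $V$, and that an unknown subset $A$ of them is false, or "active". We must report a set $\hat A$ such that
$$\mathrm{FWER}(\hat A)=\mathbb P(\hat A\not\subset A)\le\alpha .$$
Lahouel, Geman and Younes [11] showed how to improve on the Bonferroni threshold $\alpha/|V|$ when $V$ is partitioned into $N$ cells of size $\nu$, few of which meet $A$. They report $v$ when its p-value $T_v$ and the p-value $T_{g(v)}$ of its cell are both small. If at most $J$ cells are active, the threshold for $T_v$ can be of order $\alpha/(\nu J)$.

This guarantee depends on $J$, which is rarely known. Section 5 of [11] therefore substitutes an upper confidence bound, under three assumptions:

- **A1.** The p-value of an inactive cell is uniform.
- **A2.** The p-values of inactive cells are independent.
- **A3.** For a known $t_0\in(0,1)$, every active cell has $T_g\le t_0$ almost surely.

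(The inequality in A3 is printed the other way in [11], but is used as stated here.) The confidence bound is typically of order $\sqrt N$ even when only one cell is active. Since FWER control does not require estimating $J$, one could hope that some other procedure avoids this loss. We show that, under these assumptions, none does.

**Decoy Cells:** The obstruction is survivorship bias inside active cells. Consider a weakly active cell whose cell statistic becomes extreme whenever one of its inactive indices has a small p-value. Most of the time this "decoy" is hard to tell from an inactive cell. Occasionally it looks like a strong discovery, and the discovery is false. A valid procedure must correct for as many decoys as the data could be hiding.

**Main Results:** Power is evaluated in the worst case over configurations with at most $J$ active cells. The FWER must be controlled for any number of active cells and any dependence inside them. Cells are independent unless we say otherwise.

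1. Suppose that the data are normal scores, that $\nu$ is fixed, and that every active score is stochastically at least $\mathcal N(\sqrt{2r\log N},1)$. Let $J=N^a$ with $0<a<1$. Clusters of $k\ge2$ active indices can be discovered above the boundary $r=\max\{1/k,\rho(a)\}$, and not below it, where
$$\rho(a)=\frac{(1-a)^2}{4(1-2a)}\quad(a<1/3),\qquad \rho(a)=a\quad(a\ge1/3).\tag{1}$$
The boundary is $\max\{1/k,a\}$ if $J$ is known. It is $\max\{1/2,a\}$ if $J$ is unknown and cells may be dependent (Theorem 3.1).

2. Suppose that the data are p-values, and replace A3 by any guaranteed concave power curve. The best threshold for $T_v$ is then of order $1/(\nu H)$, with $H$ given by (6) below (Theorem 4.1 and Corollary 5.1).

3. Under A3, $H=\min\{N,\,J+\sqrt{Nt_0/(1-t_0)}\}$. For fixed $t_0$, $J\to\infty$ and $J=O(\sqrt N)$, we compute the limit of the optimal power exactly (Theorem 5.2).

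**Related Work:** The number of weak signals that can escape a global test was determined by Ingster [10] and Donoho and Jin [3], and for general distributions by Cai and Wu [2]. We use their method of comparing a sparse mixture with the null. Clipping a likelihood ratio is Huber's idea [8]. The confidence bounds in [1, 13] limit the number of false hypotheses from below. Useful upper bounds need further assumptions, because that number is not identifiable in general [6]. These works concern detection or estimation, whereas we bound the power of arbitrary FWER procedures. Roquain and Verzelen [14] ask a similar question about the cost of an unknown null distribution for the false discovery rate.

Among FWER methods, hierarchical testing [12] gains mainly at the level of clusters. Guo and Sarkar [7] adapt to the total number of true nulls under block dependence. Cross-weighting [9] and interactive unmasking [4] exploit structure without a bound $J$, but they need null p-values to be independent of the guiding information, which fails for decoys. Most powerful procedures for specified distributions are studied in [5, 15]. We know of no earlier lower bound on the cost of an unknown $J$.

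**Organization of the Paper:** Section 2 gives the inequality behind our main lower bounds. Section 3 treats normal scores, and Section 4 gives the non-parametric lower bound. Section 5 constructs procedures that match it, and Section 6 discusses the scope of the results.

## 2. Coarse-to-fine framework

Each of the $N$ cells has $\nu\ge2$ indices and carries its own data. A *state* of a cell is a pair $(S,P)$, where $S\subset\{1,\dots,\nu\}$ is its active set and $P$ is the law of its data. A *model* lists the allowed states, exactly one of which, $(\emptyset,P_0)$, is inactive. It also designates certain active indices in certain states as *targets*, which are the indices we wish to discover. A *configuration* assigns an allowed state to each cell, the cells being independent.

A procedure is any function of the data, possibly randomized, with values in the subsets of $V$. It is *valid* if its FWER is at most $\alpha$ in every configuration, where $\alpha\in(0,1)$ is fixed. For an integer $1\le J\le N$, its *power* is the infimum of $\mathbb P(v\in\hat A)$ over configurations with at most $J$ active cells and over their targets $v$.

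Let $\Pi$ be the supremum of the power over valid procedures. Let $\Pi^{\rm known}\ge\Pi$ be the supremum over procedures that need only control the FWER when at most $J$ cells are active.

A *decoy* is an allowed state $(S,P)$ together with a decomposition
$$P=\sum_{i\notin S}\pi_iP_i+\tau Q+R\,P_0\tag{2}$$
with nonnegative weights, in which:

- each law $P_i$ with $\pi_i>0$ is within total variation distance $\eta$ of the law of an allowed state having $i$ as a target;
- $Q$ is the law of an allowed state, if $\tau>0$;
- $R$ is a nonnegative function, and $R\,P_0$ is the measure with density $R$ relative to $P_0$.

We call the three parts of (2) *fired*, *exposed* and *hidden*, and we write $\pi=\sum_i\pi_i$.

**Proposition 2.1.** *Fix a decoy and $0<p\le1/2$. Let $(B,C,N-B-C)$ be multinomial with probabilities $(p\pi,\ p\tau,\ 1-p\pi-p\tau)$. Put*
$$M=\frac{1-p+pR}{1-p\pi-p\tau}\,P_0,\qquad \Psi(\beta)=\inf\Big\{\int\phi\,dM^N:\ 0\le\phi\le1,\ \int\phi\,dP_0^N\ge\beta\Big\}.$$
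*If a valid procedure has power at least $\beta$, then*
$$\alpha\ge\mathbb E\big[\mathbf 1_{B\ge1,\ B+C\le J}\ \Psi(\beta-B\eta)\big].\tag{3}$$
*Moreover,*
$$\Psi(\beta)\ge\beta-\sqrt{2Np^2\operatorname{Var}_{P_0}R}.\tag{4}$$

*Proof.* Independently for each cell, choose the decoy with probability $p$ and the inactive state otherwise. The FWER averaged over this choice is at most $\alpha$.

Generate the data of each decoy by first selecting a term of (2). Label a cell $i$ if $P_i$ is selected, $*$ if $Q$ is selected, and $0$ if it is hidden or inactive. The numbers of fired and exposed cells are distributed as $(B,C)$. Given the labels, the cells are independent, with laws $P_i$, $Q$ and $M$ respectively.

Fix labels with $B\ge1$ and $B+C\le J$. Let $v$ be the index named by the label of the first fired cell. This index is inactive, so $v\in\hat A$ is an error. Let $\phi$ be the probability of this event as a function of the data in the cells labelled $0$, all other randomness being integrated out.

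If those cells had law $P_0$, the data would be within total variation distance $B\eta$ of a configuration with at most $J$ active cells in which $v$ is a target. Regarding $\phi$ as a function of $N$ arguments, we get $\int\phi\,dP_0^N\ge\beta-B\eta$. The conditional probability of an error is therefore at least $\Psi(\beta-B\eta)$, which proves (3).

Since $\int R\,dP_0=1-\pi-\tau$, we have
$$\frac{dM}{dP_0}=1+\frac{p\,(R-\int R\,dP_0)}{1-p\pi-p\tau}.\tag{5}$$
Hence $\mathrm{KL}(M\|P_0)\le\chi^2(M\|P_0)\le4p^2\operatorname{Var}_{P_0}R$. Pinsker's inequality for the product measures gives (4). ∎

## 3. Model-based bounds

### 3.1. Normal scores

In this section the data of a cell are scores $(Z_1,\dots,Z_\nu)$, and $P_0=\mathcal N(0,I_\nu)$. An active state is allowed if each inactive score is $\mathcal N(0,1)$ and each active score is stochastically at least $\mathcal N(\mu,1)$. Its joint law is otherwise arbitrary. The targets are the active indices of cells that contain at least $k$ active indices.

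We fix $2\le k\le\nu$, $0<a<1$ and $r>0$, and let $N\to\infty$ with
$$\mu=\sqrt{2r\log N},\qquad J=\lceil N^a\rceil .$$
For a given effect size, $r$ is proportional to the sample size. The Bonferroni procedure has its boundary at $r=1$.

We also consider $\Pi^{\rm dep}\le\Pi$. This is the best power among procedures that control the FWER under every joint law whose cell marginals are allowed states. Power is still evaluated with independent cells. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 3.2. Optimal thresholds

**Theorem 3.1.** *In the model of Section 3.1, each quantity below tends to $1$ if $r>r^*$, and has upper limit at most $\alpha$ if $r<r^*$.*

| Quantity | Setting | $r^*$ |
|---|---|---|
| $\Pi^{\rm known}$ | $J$ known | $\max\{1/k,\ a\}$ |
| $\Pi$ | $J$ unknown | $\max\{1/k,\ \rho(a)\}$ |
| $\Pi^{\rm dep}$ | $J$ unknown, cells possibly dependent | $\max\{1/2,\ a\}$ |

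For $a<1/3$ we have
$$\rho(a)=\frac14+\frac{a^2}{4(1-2a)}=a+\frac{(1-3a)^2}{4(1-2a)}<\frac13 .$$
The first two boundaries therefore differ exactly when $a<1/3$ and $k\ge4$. Without a known $J$, no amount of clustering reduces the Bonferroni sample size by a factor larger than four in this model.

*Proof.* Put $x=\sqrt{(1-2a)_+}$.

*Step 1: the procedures.* Suppose that $r>r^*$. In each case we will choose exponents $a<b'<r'<r$ with $r'>1/k$. Let $z'=\sqrt{2r'\log N}$. Let $\hat A_0$ consist of the indices with $Z_v>z'$ whose cell contains at least $k$ such indices.

A target belongs to $\hat A_0$ with probability at least $1-k\Phi(z'-\mu)\to1$. If $m$ cells are active, then, under any dependence between cells,
$$\mathrm{FWER}(\hat A_0)\le\binom{\nu}{k}N^{1-kr'}+m\nu N^{-r'}.$$
This tends to zero uniformly over $m\le N^{b'}$, which settles the case of known $J$.

In the other two cases we report $\hat A_0$ on an event $O$, and nothing otherwise. It suffices that $\mathbb P(O)\to1$ uniformly over $m\le J$, and that $\mathbb P(O)\to0$ uniformly over $m>N^{b'}$.

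For independent cells, let $b=a+(x-\sqrt r)_+^2$. The condition $r>\rho(a)$ implies $b<r$. Indeed, if $\sqrt r\ge x$, then $b=a<r$. If $\sqrt r<x$, then $a<1/3$ and $r-b=2x\sqrt r-(1-a)>0$. We may therefore take $b'>b$.

Let $D$ count the cells whose largest score exceeds $x\sqrt{2\log N}$. An inactive cell is counted with a known probability $q_0\le\nu N^{-x^2}$, so that $Nq_0\le\nu N^{2a}$. An active cell is counted with probability at least $q_1=\Phi(\mu-x\sqrt{2\log N})$, and
$$q_1-q_0=N^{-(x-\sqrt r)_+^2+o(1)}.$$
When $x=0$, this holds because $q_0=1-2^{-\nu}$ and $q_1\to1$. Take
$$O=\{D\le Nq_0+N^a\log N\}.$$
The excess $\mathbb ED-Nq_0$ is at most $J$ when $m\le J$, and at least $N^{a+b'-b+o(1)}$ when $m>N^{b'}$. Since $\operatorname{Var}D\le\mathbb ED$, Chebyshev's inequality gives both requirements.

For dependent cells, choose $\max\{1/2,a\}<b'<r'<r$. Now let $D$ count the cells whose largest score exceeds $z'$, and take $O=\{D\le N^{b'}/2\}$. If $m\le J$, then $\mathbb ED\le J+\nu N^{1-r'}=o(N^{b'})$. If $m>N^{b'}$, then $O$ requires half of the active cells to go uncounted, while the expected uncounted fraction is at most $\Phi(z'-\mu)$. Markov's inequality gives both requirements.

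*Step 2: lower bounds for known $J$.* These follow from a classical argument, which we include for completeness. If $r<1/k$, start with all cells inactive and put $(n,\ell)=(N,k)$. If $r<a$, put $(n,\ell)=(J,1)$ and start with $J$ cells of independent normal scores in which indices $2,\dots,k$ have mean $\mu$. All other indices are inactive.

Choose one of the $n$ cells uniformly and raise its first $\ell$ means to $\mu$. Its first index becomes a target, and at most $J$ cells are active. The likelihood ratio of this mixture to the starting law is
$$\frac1n\sum_{g=1}^n e^{\gamma X_g-\gamma^2/2},\qquad\gamma=\mu\sqrt\ell,$$
with independent standard normal $X_g$. Deleting the terms with $X_g>\gamma+\sqrt\gamma$ changes it by $o(1)$ in $L^1$, and leaves a variance of at most $N^{\ell r+o(1)}/n\to0$. The total variation distance between the two laws therefore tends to zero.

Consider the event that the first index of one of the $n$ cells is reported. Its probability is at most $\alpha$ under the starting law, and at least the power under the mixture. Hence $\limsup\Pi^{\rm known}\le\alpha$, and the same follows for $\Pi$ and $\Pi^{\rm dep}$.

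*Step 3: a decoy.* Let $L_1$ be $\mathcal N(\mu,1)$ conditioned to be at most $\mu+\sqrt\mu$. Its density relative to $\mathcal N(0,1)$ is at most $1/\pi_0$, where
$$\pi_0=\tfrac12e^{-\mu^2/2-\mu^{3/2}}=N^{-r+o(1)}.$$
Thus $\mathcal N(0,1)=\pi_0L_1+(1-\pi_0)L_0$ for some law $L_0$.

Fix a cutoff $z_0$ with $z_0-\mu\to\infty$, and take $S=\{k\}$. Draw $Z_k\sim\mathcal N(\mu,1)$, and then draw $Z_1,\dots,Z_{k-1}$ independently from a common law:

- if $Z_k>z_0$, use $\mathcal N(0,1)$ (exposed);
- otherwise, use $L_1$ with probability $\pi_0$ (fired), and $L_0$ with probability $1-\pi_0$ (hidden).

The remaining scores are independent $\mathcal N(0,1)$.

Every inactive score is standard normal, so this state is allowed. The exposed law is also allowed, since conditioning on $Z_k>z_0$ makes $Z_k$ stochastically larger. The fired law is within distance $\eta=o(1)$ of the product law with first $k$ means equal to $\mu$, in which index $1$ is a target. We thus have a decoy with $\tau=\Phi(\mu-z_0)$, $\pi=(1-\tau)\pi_0$ and, for large $N$,
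$$R\le2e^{\mu Z_k-\mu^2/2}\,\mathbf 1_{Z_k\le z_0}.$$

*Step 4: independent cells.* By Step 2, only the case $a<1/3$, $r<\rho(a)$ remains. Increasing $\mu$ shrinks the model and cannot decrease $\Pi$, so we may assume $r>1/4$. Then
$$\sqrt r<x<2\sqrt r,\qquad 2x\sqrt r<1-a .$$
Take $z_0=x\sqrt{2\log N}$ and $p=\lambda/(N\pi)$, with $\lambda>0$ fixed. Then $p\to0$, and $B$ converges in law to a Poisson variable with mean $\lambda$. Also,
$$\mathbb EC=\lambda\tau/\pi\le N^{r-(x-\sqrt r)^2+o(1)}=N^{2x\sqrt r-1+2a+o(1)}=o(J).$$
Finally,
$$\operatorname{Var}_{P_0}R\le4e^{\mu^2}\Phi(z_0-2\mu)\le4N^{2r-(2\sqrt r-x)^2},$$
so that
$$Np^2\operatorname{Var}_{P_0}R\le N^{4x\sqrt r-2+2a+o(1)}\to0 .$$
Proposition 2.1 gives $\alpha\ge(1-e^{-\lambda})\limsup\Pi$. Now let $\lambda\to\infty$.

*Step 5: dependent cells.* By Step 2, only the case $r<1/2$ remains. Take $z_0=\mu+\sqrt\mu$ and $p=\lambda/(N\pi_0)$. Given that it is not exposed, the decoy has law $P'=\pi_0P_1+R'P_0$, where $R'=R/(1-\tau)$. Since $p\sup R'\le N^{2r-1+o(1)}\to0$, the measure
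$$P_0'=\frac{1-p\pi_0-pR'}{1-p}\,P_0$$
is a probability law for large $N$.

With $\delta=\max\{\tau,p\}\to0$, we have $(1-\delta)P'\le P$ and $(1-\delta)P_0'\le P_0$. Consequently, any assignment of decoy and inactive states has a joint law with the correct cell marginals and the following property. On one event of probability $1-\delta$, the cells are independent, decoys have law $P'$, and inactive cells have law $P_0'$.

Repeat the proof of Proposition 2.1 on this event. No cell is exposed. The cells labelled $0$ have law exactly $P_0$, because $(1-p)P_0'+pR'P_0=(1-p\pi_0)P_0$. A procedure with power $\beta$ therefore satisfies
$$\alpha\ge(1-\delta)\,\mathbb E\big[\mathbf 1_{1\le B\le J}(\beta-B\eta)\big].$$
Let $N\to\infty$ and then $\lambda\to\infty$. ∎

## 4. Non-parametric lower bounds

### 4.1. Notation

The data of a cell $g$ are now its p-values $(T_g,T_1,\dots,T_\nu)$. Let $F$ be a distribution function on $[0,1]$ with a nonincreasing density $f$. It represents the guaranteed power curve of the cell test. The *p-value model* is defined as follows.

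- Under $P_0$, the $\nu+1$ p-values are independent and uniform.
- An active state is allowed if its inactive indices have uniform p-values and $\mathbb P(T_g\le t)\ge F(t)$ for all $t$.
- Given $\theta\in(0,1)$, an active index $v$ is a target if $T_v\le\theta$ and $T_{g(v)}=0$ almost surely.

The coarse step is thus as easy as possible, and we ask how large the fine threshold $\theta$ can be. The procedures of Section 5 need neither independence inside inactive cells nor a cell p-value that is exactly zero.

The choice $F(t)=\min\{1,t/t_0\}$ implies A3. For this choice, the procedure of Section 5.3 uses only A3 itself.

**Remark 4.1.** This model satisfies the invariance assumptions of [11, Section 4]. Represent each p-value $T$ by the point $\pm T/2$ of $\mathbb R/\mathbb Z$, with independent random signs. Let the torus act by translation, and take as scores the negatives of the distances to $0$. The required invariances hold, and the exact resampling p-values are the original ones. Our lower bounds therefore apply to any method justified only by those assumptions and A1–A3.

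For $\kappa\ge0$ and $U$ uniform on $[0,1]$, put
$$\tau_\kappa=\int_0^1(f(t)-\kappa)_+\,dt,\qquad s_\kappa^2=\operatorname{Var}\big(f(U)\wedge\kappa\big).$$
The *effective number of active cells* is
$$H=H(J)=\sup\big\{h\le N:\ h\tau_\kappa\le J\ \text{ and }\ h^2s_\kappa^2\le N\ \text{ for some }\kappa\ge0\big\}.\tag{6}$$
The first condition says that, out of $h$ active cells, about $J$ at most are exposed. The second says that the others are lost among the fluctuations of the inactive cells. Taking $\kappa=0$ shows that $H\ge J$.

With no power guarantee, that is, with $F(t)=t$, the choice $\kappa=1$ gives $H=N$.

For $F(t)=\min\{1,t/t_0\}$, write
$$\sigma=\sqrt{Nt_0/(1-t_0)},\qquad\kappa=u/t_0,\quad0\le u\le1 .$$
The two conditions become $h(1-u)\le J$ and $hu\le\sigma$. Hence $H=\min\{N,J+\sigma\}$.

### 4.2. A bound for all procedures

**Theorem 4.1.** *In the p-value model, let $\pi=1-(1-\theta)^{\nu-1}$. Then*
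$$\Pi\le e\alpha+\frac3{\sqrt{\pi H}},\qquad\quad\Pi^{\rm known}\le\frac{\alpha}{1-(1-\pi)^J}.$$

*Proof.* We first build a decoy with $S=\{1\}$. Draw $T_1,\dots,T_\nu$ independently and uniformly, and let $E=\{\min_{i\ge2}T_i\le\theta\}$. This event has probability $\pi$. On $E$, set $T_g=0$. Otherwise draw $T_g$ independently from $F$. This state is allowed.

Let $P_i$ be the conditional law given that $i$ is the first index in $\{2,\dots,\nu\}$ with $T_i\le\theta$. If all indices are declared active, $P_i$ is an allowed state with target $i$. Thus $\eta=0$.

On $E^c$, split the density of $T_g$ as $f=(f-\kappa)_++f\wedge\kappa$. The ratio $(f-\kappa)_+/f$ is nonincreasing on the support of $f$. The first part, once normalized, is therefore stochastically no larger than $F$. With all indices declared active, it defines an allowed state $Q$. We obtain (2) with
$$\tau=(1-\pi)\tau_\kappa,\qquad R=(f(T_g)\wedge\kappa)\mathbf 1_{E^c},\qquad\operatorname{Var}_{P_0}R\le s_\kappa^2+\pi .\tag{7}$$

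Let $h$ and $\kappa$ satisfy the conditions in (6), and put $y=\pi h$. We show that the power $\beta$ of a valid procedure is at most $e\alpha+3/\sqrt y$. This is trivial if $y<2$. Otherwise take
$$p=\frac1{N\pi}=\frac h{Ny}\le\frac1y\le\frac12 .$$
Then $\mathbb P(B=1)=(1-1/N)^{N-1}\ge1/e$. Given $B=1$, the mean of $C$ is $Np\tau\le J/y$, so $C<J$ with conditional probability at least $1-1/y$. By (7),
$$2Np^2\operatorname{Var}_{P_0}R\le\frac2{y^2}+\frac2y\le\frac3y .$$
Proposition 2.1 now gives
$$e\alpha\ge(1-1/y)\big(\beta-\sqrt{3/y}\big)_+ .$$
Hence $\beta\le e\alpha+1/y+\sqrt{3/y}\le e\alpha+3/\sqrt y$. Letting $h$ approach $H$ proves the first bound.

For the second bound, take exactly $J$ decoys with $\kappa=0$, so that none is hidden, and leave the other cells inactive. Some decoy fires with probability $1-(1-\pi)^J$. Given such labels, the data have the law of a configuration with $J$ active cells in which the first fired index is a target. That index is inactive, and it is reported with probability at least the power. ∎

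## 5. Estimating the number of active cells

### 5.1. An upper confidence bound

We now construct a confidence bound of order $H(J)$, simultaneously for all $J$.

Call $h$ *usable* if it is a power of two and $H(1)<h\le N$. For each usable $h$, choose $\kappa$ such that $h^2s_\kappa^2=N$. Such a $\kappa$ exists. Otherwise, by continuity and since $s_0=0$, we would have $h^2s_\kappa^2<N$ for all $\kappa$. As $\tau_\kappa\to0$, this would give $h\le H(1)$.

With this $\kappa$, define
$$\psi_h=f\wedge\kappa-(1-\tau_\kappa),\qquad\Delta_h=\int_0^1\psi_hf,\qquad S_h=\sum_g\psi_h(T_g).$$
Given $\varepsilon\in(0,1)$, let $\hat h$ be the smallest usable $h$ with $S_h\le h\Delta_h/\sqrt\varepsilon$, or $\infty$ if there is none. Put
$$\hat J=\min\{N,\ 16\hat h/\varepsilon\}.$$

**Theorem 5.1.** *Suppose that the $N$ cell p-values are pairwise independent. Suppose also that those of inactive cells are uniform, and that those of the $m$ active cells satisfy $\mathbb P(T_g\le t)\ge F(t)$ for all $t$. Then, for $\max\{m,1\}\le J\le N$,*
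$$\mathbb P(\hat J<m)\le\varepsilon,\qquad\mathbb P\big(\hat J>32H(J)/\varepsilon\big)\le\varepsilon .$$

*Proof.* Fix a usable $h$ and drop the subscripts on $\psi$, $\Delta$, $s$ and $\tau$. The function $\psi$ is nonincreasing, with $\int\psi=0$ and $\int\psi^2=s^2$. It is bounded above by $b=\kappa-1+\tau\ge0$, and it equals $b$ wherever $f>\kappa$. Since $f=\psi+(1-\tau)+(f-\kappa)_+$, we have
$$\Delta=s^2+b\tau,\qquad\int\psi^2f\le bs^2+s^2+b^2\tau=s^2+b\Delta .$$
Because $h>H(1)$, we have $h\tau>1$, and so $b\le h\Delta$. Also, $Ns^2=h^2s^4\le h^2\Delta^2$.

To bound the lower tail of $S_h$, replace each active $T_g$ by a variable $T_g'\ge T_g$ with law $F$, using the randomized probability transform. This preserves pairwise independence and cannot increase $S_h$. The new sum has mean $m\Delta$ and variance at most
$$Ns^2+mb\Delta\le(h^2+mh)\Delta^2 .$$
If $h<\varepsilon m/16$, then $h/\sqrt\varepsilon\le m/2$, and Chebyshev's inequality gives
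$$\mathbb P\big(S_h\le h\Delta/\sqrt\varepsilon\big)\le8h/m .$$
The powers of two below $\varepsilon m/16$ sum to at most $\varepsilon m/8$. This proves the first claim.

For the second claim, let $h$ be the smallest power of two exceeding $H(J)$, so that $h\le2H(J)$. If $h>N$, there is nothing to prove. Otherwise $h$ is usable, and $h\tau>J$ by (6). The active cells contribute at most $Jb\le h\tau b$ to $S_h$. The contribution of the inactive cells is centered, with variance at most $h^2s^4$. It therefore exceeds $hs^2/\sqrt\varepsilon$ with probability at most $\varepsilon$. Outside that event, $S_h\le h\Delta/\sqrt\varepsilon$, and so $\hat h\le h$. ∎

### 5.2. Application to the coarse-to-fine algorithm

**Corollary 5.1.** *Let $\varepsilon\le\alpha/3$. Under the assumptions of Theorem 5.1, and with valid p-values for inactive indices, the procedure*
$$\hat A=\Big\{v:\ T_{g(v)}\le\frac\alpha{3N},\ \ T_v\le\frac\alpha{3\nu\hat J}\Big\}$$
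*has FWER at most $\alpha$. Its power is at least $1-\varepsilon$ whenever $\nu\theta H(J)\le\alpha\varepsilon/96$. Consequently, along any sequence of p-value models,*
$$\nu\theta H\to0\ \Longrightarrow\ \Pi\to1,\qquad\quad\nu\theta H\to\infty\ \Longrightarrow\ \limsup\Pi\le e\alpha .$$

*Proof.* An error requires one of three events. Either an inactive cell passes the coarse step, or $\hat J<m$, or an inactive index in an active cell has $T_v\le\alpha/(3\nu m)$. Each has probability at most $\alpha/3$. The claim about power, and with it the first implication, follows from Theorem 5.1.

For the second implication, note that $\pi\ge(1-e^{-1})\min\{1,(\nu-1)\theta\}$. Along subsequences with $H\to\infty$, we have $\pi H\to\infty$, and the first bound of Theorem 4.1 applies. Along subsequences with $H$ bounded, we have $\nu\theta\to\infty$ and so $\pi\to1$, and the second bound applies. ∎

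In particular, for $\alpha<1/e$, the Bonferroni order $1/(\nu N)$ cannot be improved when the cell tests have no guaranteed power. This holds even if cells are independent and the cell of the target is identified with certainty.

### 5.3. The exact power under A3

**Theorem 5.2.** *Consider the p-value model with $F(t)=\min\{1,t/t_0\}$ and fixed $t_0\in(0,1)$. Let $\sigma=\sqrt{Nt_0/(1-t_0)}$, and suppose that*
$$J\to\infty,\qquad J/\sigma\to j\in[0,\infty),\qquad(\nu-1)\theta\sigma\to c\in(0,\infty).$$
*Then $\Pi\to\Phi(z^*)$, where $z^*$ is the unique solution of*
$$\sup_{x\ge j}\ (1-e^{-cx})\,\Phi(z^*+j-x)=\alpha .\tag{8}$$

*Proof.* Put $G_z(x)=(1-e^{-cx})\Phi(z+j-x)$. The function $z\mapsto\sup_{x\ge j}G_z(x)$ is continuous and strictly increasing from $0$ to $1$, so $z^*$ is well defined.

*No procedure does better.* Fix $x>j$. Choose $0\le j'<j$, or $j'=0$ if $j=0$. Use the decoy (7) with
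$$p=x\sigma/N,\qquad\kappa=(1-j'/x)/t_0 .$$
Then $B$ converges in law to a Poisson variable with mean $cx$. Also, $C/\sigma\to j'$ in probability, and $C=0$ if $j'=0$. Hence
$$\mathbb P(B\ge1,\ B+C\le J)\to1-e^{-cx}.$$

By (5), $dM/dP_0=1+\xi$, where $\xi$ is centered under $P_0$, $\sup|\xi|\to0$, and $N\operatorname{Var}\xi\to d^2$ with $d=x-j'$. A Taylor expansion and the central limit theorem show that $\log(dM^N/dP_0^N)$ converges in law to $\mathcal N(-d^2/2,d^2)$ under $P_0^N$. By Le Cam's third lemma [16], its limit under $M^N$ is $\mathcal N(d^2/2,d^2)$. The Neyman–Pearson lemma then gives $\Psi(\beta)\to\Phi(\Phi^{-1}(\beta)-d)$.

For every $0<\beta<\limsup\Pi$, inequality (3) yields
$$\alpha\ge(1-e^{-cx})\,\Phi\big(\Phi^{-1}(\beta)+j'-x\big).$$
Letting $j'\to j$ and maximizing over $x$ shows that $\Phi^{-1}(\beta)\le z^*$.

*The bound is attained.* We first find $z$ and $w\in(0,1]$ such that
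$$w\,\Phi(z)=\Phi(z^*),\qquad w\sup_{x\ge0}G_z(x)\le\alpha .\tag{9}$$
Each $G_z$ is log-concave. If $j=0$ or $G_{z^*}'(j)\ge0$, we may therefore take $z=z^*$ and $w=1$. Otherwise, the derivative
$$(\log G_z)'(j)=\frac c{e^{cj}-1}-\frac{\varphi(z)}{\Phi(z)}$$
is negative at $z^*$ and positive for large $z$, so it vanishes at some $z>z^*$. For this $z$, the maximum of $G_z$ is at $j$. With $w=\Phi(z^*)/\Phi(z)$, we get $wG_z(j)=G_{z^*}(j)\le\alpha$, which proves (9).

Let $D=|\{g:T_g\le t_0\}|$, put $d_N=Nt_0+(1-t_0)(j+z)\sigma$, and fix $\delta\in(0,1)$. If $D\le d_N$, report
$$\{v:\ T_{g(v)}\le N^{-2},\ T_v\le\theta\}$$
with probability $(1-\delta)w$. In all other cases report nothing.

With $m$ active cells, A3 gives $D=m+\mathrm{Bin}(N-m,t_0)$, and this count is independent of the data in the active cells. The FWER is thus at most
$$\frac1N+(1-\delta)\,w\,\big[1-(1-(\nu-1)\theta)^m\big]\ \mathbb P\big(m+\mathrm{Bin}(N-m,t_0)\le d_N\big).$$
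If $m/\sigma\to x<\infty$, this tends to $(1-\delta)wG_z(x)$ by the central limit theorem. If $m/\sigma\to\infty$, it tends to zero by Chebyshev's inequality. By (9) and a subsequence argument, the procedure is valid for all large $N$.

The count $D$ is stochastically increasing in $m$. The power therefore tends to $(1-\delta)w\Phi(z)=(1-\delta)\Phi(z^*)$. Now let $\delta\to0$. ∎

**Remark 5.1.** To compare constants, take $j=0$ and use the bound $\hat J_\varepsilon$ of [11, Theorem 5.1] with the single grid point $t_0$. Its defining equation is
$$(1-t_0)\hat J_\varepsilon=D-Nt_0+\Big(t_0Z+\sqrt{2t_0\log(1/\varepsilon)}\Big)\sqrt{N-\hat J_\varepsilon},$$
where $Z$ is an independent standard normal variable. The median of $\hat J_\varepsilon/\sigma$ therefore tends to $\sqrt{2\log(1/\varepsilon)/(1-t_0)}$.

Allow that procedure the fine threshold $(\alpha-\varepsilon)/((\nu-1)\hat J_\varepsilon)$ and the best $\varepsilon$. At $\alpha=0.05$, it reaches power one half for $c$ up to about $0.0138\sqrt{1-t_0}$. Equation (8) with $z^*=0$ gives $c\approx0.33$. At this level and power, the threshold can be enlarged by a factor of about $24/\sqrt{1-t_0}$, and by no more. The optimal procedure is tuned to $\theta$, whereas the bound of [11] is not.

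## 6. Discussion

Under A1–A3, estimating the number of active cells and substituting the estimate gives the best possible order for the fine threshold. Only the constant can be improved. With a clipped likelihood ratio in place of a count, the same strategy has the optimal order for every concave power curve. The approximation A3 can therefore be dropped, although some guarantee on the power of the cell tests is necessary.

The lower bounds concern worst-case power, and the cost of an unknown $J$ comes from unrestricted dependence inside active cells. The decoy of Section 3 has normal marginals but is not jointly normal. That cost is therefore not established for the regression model of [11], whose covariates are independent. Nor is it established for procedures that draw further information from raw observations, for example by splitting the sample.

The curve $\rho(a)$ also relies on active scores that are stochastically larger than $\mathcal N(\mu,1)$ without being normal. We do not know the boundary when all marginals are required to be exactly normal.
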